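# Transport map MCMC in polynomial time for targets with hidden log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transport map MCMC learns a nonlinear change of variables while it samples. We prove that this can be done in polynomial time. Suppose that an unknown lower triangular map, with components in a known function space of dimension $M$, makes the target log-concave up to a factor $W$. We give a derivative-free adaptive Metropolis–Hastings algorithm that starts from a single point, samples the target to total variation error $\varepsilon$, and estimates its normalizing constant to relative error $\varepsilon$. The cost is polynomial in $M$, $W$, $1/\varepsilon$, the *logarithm* of the target's length scales, and a constant that measures how fast the basis functions oscillate in the hidden coordinates. In particular, polynomial-time sampling and volume computation with a membership oracle extend from convex bodies to their preimages under unknown triangular polynomial automorphisms of bounded degree whose inverses have polynomial degree. On a planar banana of width $w$ the cost is polylogarithmic in $1/w$, while every adaptive Gaussian random walk needs $\Omega(w^{-1/3})$ steps.

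## 1. Introduction

The efficiency of a Metropolis–Hastings algorithm depends on the coordinates in which it runs. Good coordinates are rarely known in advance, so adaptive methods learn them from the chain. This is circular: good coordinates require representative samples, and representative samples require good coordinates.

For log-concave targets and linear coordinates, the circle can be broken. Dyer, Frieze, and Kannan [5] showed that convex bodies can be sampled, and their volumes estimated, in polynomial time. Later work covers log-concave and nearly log-concave densities [2, 13, 14, 15]. Because these algorithms first find a suitable affine map, their cost is only polylogarithmic in the aspect ratio of the target. Adaptive Metropolis [8] pursues the same idea, and Hird, Maire, and Negrea [9] bound the cost of learning and applying a linear preconditioner for smooth, strongly log-concave targets.

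No linear map straightens a target that is both narrow and curved. For such targets, Parno and Marzouk [17] proposed learning a nonlinear triangular map from a linearly parameterized class. They reported large speedups and proved ergodicity under bi-Lipschitz and compactness assumptions. Samplers based on normalizing flows [6, 10] follow the same principle. An ergodicity theorem, however, does not say that a useful map is ever found. Spectral gap certificates such as [11] apply once an accurate map is in hand. This leaves a basic question: *if the class contains a map that makes the target easy, can the target be sampled efficiently by an algorithm that does not know that map?*

Guarantees for nonconvex sampling do not answer it. Star-shaped bodies can be sampled at a cost polynomial in the inverse relative volume of their kernel [3]. The closest result is that of Abbasi-Yadkori et al. [1], who analyze hit-and-run on the image of a convex set under an unknown volume-preserving map. Their bound is polynomial in the Lipschitz constants of the map and its inverse, and in a curvature bound. Vempala and Wibisono [19] sample general bodies from a warm start, at a cost polynomial in the Poincaré and volume growth constants. These results need no parametric structure. But they do not learn coordinates, and on a banana of width $w$ their bounds grow as a power of $1/w$.

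In this paper we answer the question affirmatively, under an oscillation bound on the basis, taking "easy" to mean log-concave up to a bounded factor (Theorem 5.7). The hidden density need not be Gaussian, smooth, or strongly log-concave. For polynomial maps with polynomial inverses, the oscillation bound depends only on the two degrees. To our knowledge, this is the first guarantee for MCMC with a learned nonlinear map that includes the cost of learning, is polynomial in the dimension, and is polylogarithmic in the distortion to be removed.

From [17] we retain the linear parameterization, the separate convex problem for each component, and the map-induced proposal. We change the fitting criterion and the adaptation schedule. The map is fitted at the current state, the coordinates are released one at a time, and a state joins the training data only if the existing data fail to control the basis there. The algorithm never identifies the hidden map. Our exponents are very large, so the theorem is a statement about complexity and offers no practical tuning advice.

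Section 2 states the assumptions and constructs the maps. Section 3 defines the proposal, and Section 4 the adaptive algorithm. Section 5 contains the convergence analysis, and Section 6 applies it to two families of targets.

## 2. Construction of transport maps

We write $|\cdot|$ for the Euclidean norm, the induced norm of a multilinear map, or the length of a subset of $\mathbb R$. The notation $O(\cdot)$ hides absolute constants.

### 2.1. Map class and assumptions

Let $\pi$ be a probability density on $\mathbb R^n$. We can evaluate $\bar\pi=Z\pi$, where $Z$ is unknown.

Let $V_1\subset\dots\subset V_n$ be known linear spaces of real-analytic functions on $\mathbb R^n$, containing the constants, and let $M=\dim V_n$. Functions in $V_i$ depend only on $\theta_1,\dots,\theta_i$ and are polynomials of degree at most $p$ in $\theta_i$. We make three assumptions, with known constants $W,K,\Lambda\ge1$.

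**(H1) Hidden log-concavity.** There are a bijection $T$ of $\mathbb R^n$, with $T_i\in V_i$ and $\partial_iT_i>0$, and a log-concave probability density $\nu$, such that everywhere
$$W^{-1/2}\pi_0\le\pi\le W^{1/2}\pi_0,\qquad \pi_0=(\nu\circ T)\det\nabla T .$$
Both $T$ and $\nu$ are unknown. Note that $n<M$.

**(H2) Bounded oscillation.** For $h\in V_n$ and $r,r'\in\operatorname{supp}\nu$, the function $\varphi(t)=h(T^{-1}(r+t(r'-r)))$ satisfies
$$\max_{[0,1]}|\varphi^{(k)}|\le k!\,K^k\max_{[0,1]}|\varphi|\qquad(k\ge1).$$
If every $h\circ T^{-1}$ is a polynomial of degree at most $D$, Markov's inequality for polynomials gives $K=2D^2$, whatever the coefficients of $T$.

**(H3) Starting point and scales.** A point $a$ is given. Let $f_i$ be the probability density of $\theta_{\ge i}$ proportional to $\pi(a_{<i},\theta_{\ge i})$. Let $\|\cdot\|_1$ be the $L^1$ norm in the variables $\theta_{>i}$, or the absolute value if $i=n$. For every $i$,
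$$\|f_i(a_i,\cdot)\|_1\ge e^{-\Lambda},\qquad \int|t-a_i|\,\|f_i(t,\cdot)\|_1\,dt\le e^{\Lambda},$$
$$\|f_i(t,\cdot)-f_i(a_i,\cdot)\|_1\le e^{\Lambda}|t-a_i|\quad\text{for }|t-a_i|\le e^{-\Lambda}.$$

Assumption (H3) plays the role of the inner and outer balls in convex body algorithms. In Section 6.1 we derive it from such balls.

We count the following as single operations: evaluating $\bar\pi$; evaluating a basis function of $V_i$, its gradient, or its coefficients in $\theta_i$; real arithmetic and elementary functions; uniform and Gaussian draws; and finding the real roots of a univariate polynomial of degree at most $p$. In both of our examples $p=1$, so the last operation is a division.

### 2.2. Local maps from samples

The algorithm works on slices where some leading coordinates are held at their values in $a$. On such a slice we relabel the free coordinates $1,\dots,m$ and write $V_1\subset\dots\subset V_m$ for the restrictions of the corresponding spaces.

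A finite *training list* $\mathcal X\subset\mathbb R^m$ defines a seminorm and a *leverage function*:
$$\|h\|^2=\sum_{x\in\mathcal X}h(x)^2,\qquad \ell(\theta)=\sup\{h(\theta)^2:h\in V_m,\ \|h\|\le1\}.$$
The squared seminorm is, up to a factor, the quadratic term in the objective of [17]. Call $\mathcal X$ *determining* if $\|\cdot\|$ is a norm on $V_m$. If it is not, then $\ell=\infty$ almost everywhere, by analyticity.

For a determining list, Gram–Schmidt gives an orthonormal basis of $V_m$. We write it as a vector-valued function $\Psi$, whose leading block $\Psi_i$ spans $V_i$. Then $\ell=|\Psi|^2$. The matrix
$$G(\theta)=\nabla\Psi(\theta)^\top\nabla\Psi(\theta)$$
is positive definite, because $V_m$ contains the components of a diffeomorphism. Let $L(\theta)$ be the unique lower triangular matrix with positive diagonal such that $L^\top L=G$.

The *local map at $\theta$* is the triangular map $H^\theta=(h_1,\dots,h_m)$ given by
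$$h_i=\operatorname{argmin}\{\|h\|^2:\ h\in V_i,\ \nabla h(\theta)=\text{row $i$ of }L(\theta)\}. \tag{2.1}$$
Each problem is feasible, since a linear combination of the first $i$ free components of $T$ meets the constraint. Each is solved by linear algebra, without evaluating $\pi$.

A triangular matrix can have bounded rows, a unit diagonal, and an exponentially large inverse. Taking all rows in (2.1) from a single factorization of $G$ lets us control the whole Jacobian at once.

## 3. Map-based MCMC proposals

### 3.1. MCMC with a fixed training list

Fix a determining list and a step size $\delta$. From the state $\theta$, draw $\xi\sim N(0,I_m)$ and solve
$$H^\theta(\theta')=H^\theta(\theta)+\delta\xi$$
one coordinate at a time. Given $\theta'_{<i}$, the $i$th equation is polynomial in $\theta_i'$. Choose the real root that minimizes $|\Psi_i(\theta')-\Psi_i(\theta)|$, taking the smallest root in a tie. If the equation has no real root, or holds identically, stay at $\theta$.

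Let $D_\theta$ be the set of solutions that this procedure can return. The map $H^\theta$ is injective on $D_\theta$, and membership in $D_\theta$ is checked by running the procedure. By the area formula, the proposal has the subprobability density
$$q(\theta,\theta')=\mathbf 1_{D_\theta}(\theta')\,\phi_\delta\big(H^\theta(\theta')-H^\theta(\theta)\big)\,|\det\nabla H^\theta(\theta')|,$$
where $\phi_\delta$ is the $N(0,\delta^2I_m)$ density. Thus the local maps need not be globally monotone.

For a target $\pi_*$, accept with probability
$$\min\left\{1,\frac{\pi_*(\theta')q(\theta',\theta)}{\pi_*(\theta)q(\theta,\theta')}\right\},$$
and stay if $\pi_*(\theta)=0$. This defines a kernel $P$ that is reversible for $\pi_*$. We use its lazy version $\bar P=(I+P)/2$. To first order, the proposal is a random walk in the metric $G$, as in [7, 12]. Solving the nonlinear equation lets it follow a curved ridge.

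### 3.2. Invariance

Let $z=z(\theta)$ be a triangular diffeomorphism with $\partial_iz_i>0$. Regard $V_i$, $\mathcal X$, and $\pi_*$ as objects in the new coordinates. The norm is unchanged, and the triangular factors in the two coordinate systems satisfy $L_\theta=L_z\nabla z$. Hence (2.1) selects the same functions. The choice of root and the acceptance ratio are also unchanged.

We may therefore analyze the chain in coordinates built from $T$, although the algorithm cannot compute them.

## 4. Adaptive transport map MCMC

Given $\varepsilon\in(0,1)$, let $U=\lceil c_0(M+p+W+K+\Lambda+1/\varepsilon)\rceil$, where $c_0$ is a sufficiently large absolute constant. Set
$$s=U^{-36},\qquad A=U^{43},\qquad \Gamma=A^{121},\qquad \delta=\Gamma^{-11},\qquad N=\Gamma^{29}.$$

### 4.1. Intermediate targets

Restricting $\pi$ to a ball can destroy hidden log-concavity, and so can tempering. Triangularity supplies a path that preserves it. Fixing $\theta_{<i}$ fixes $T_{<i}$, and then confining $\theta_i$ to an interval confines $T_i$ to an interval. Both constraints are convex in the hidden coordinates.

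Let $J=6U^5$ and $w_j=e^{-3U}(1+U^{-4})^j$ for $0\le j\le J$. Let $\pi_{i,j}$ be $f_i$ conditioned on the slab $|\theta_i-a_i|\le w_j$. A pair $(i,j)$ with $j\ge1$ is a *stage*. There are $nJ\le U^6$ stages, and each has its own training list $\mathcal X_{i,j}$.

### 4.2. Algorithm overview

A *sweep* starts at $\theta=a$ and does the following for $i=n,n-1,\dots,1$.

1. Redraw $\theta_i$ uniformly from $[a_i-w_0,a_i+w_0]$.
2. For $j=1,\dots,J$, apply $N$ steps of $\bar P$ to $\theta_{\ge i}$, with target $\pi_{i,j}$ and list $\mathcal X_{i,j}$. Compute $\ell$ on entering the stage and after every step. As soon as $\ell>1$, stop the whole sweep and declare it *interrupted*.

The state always has an absolutely continuous law on the current slice. A stage whose list is not determining is therefore almost surely interrupted on entry, before any map is needed.

> **Algorithm 1.**
>
> 1. Start with empty lists, and draw $k$ uniformly from $\{0,\dots,U^{22}-1\}$.
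> 2. *Training.* Run $k$ sweeps. Whenever a sweep is interrupted, append its last state to the list of the stage where it stopped.
> 3. *Sampling.* Freeze the lists. Each further sweep returns its final state, or $a$ if it is interrupted.
> 4. *Integration.* Run $U^{17}$ sweeps with the frozen lists. Let $\hat p_{i,j}$ be the fraction that complete stage $(i,j)$ with $|\theta_i-a_i|\le w_{j-1}$. Return $\hat Z=\bar\pi(a)(2w_0)^n/\prod_{i,j}\hat p_{i,j}$.

The device of restarting at a state of high leverage, and counting restarts with a determinant, is borrowed from reinforcement learning; see Yin et al. [20]. Step 4 combines the telescoping products of [5] with Chib's identity [4].

## 5. Convergence analysis

This section bounds the total cost of Algorithm 1. The lemmas are proved in Appendix A.

### 5.1. The need for nonlinear maps

We first show that linear adaptation cannot achieve our goal, even in the plane.

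**Proposition 5.1.** *Let $0<w<1$, and let $\pi$ be uniform on $\{|\theta_1|\le1,\ |\theta_2-\theta_1^2|\le w\}$. Run random-walk Metropolis from the origin, with centered Gaussian increments whose covariance is an arbitrary function of the past. At every time up to $w^{-1/3}/20$, the law of the state is at total variation distance at least $3/4$ from $\pi$.*

*Proof.* Condition on the past and on the line that carries the increment. Vertical increments do not change $\theta_1$. Otherwise write the increment as $t(1,b)$. Then $|t|$ is a multiple of a $\chi_1$ or $\chi_2$ variable, so $\log|t|$ has density at most one.

Acceptance requires $|t|\,|b-2\theta_1-t|\le2w$. If also $|t|\ge w^{1/3}$, this confines $t$ to an interval of length $4w^{2/3}$, and hence confines $\log|t|$ to a set of length at most $4w^{1/3}$. With probability at least $4/5$, no such move occurs in $w^{-1/3}/20$ steps. In that case $|\theta_1|\le1/20$, an event of $\pi$-probability $1/20$. ∎

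### 5.2. Convergence of the adaptive algorithm

Fix a stage $(i,j)$, and condition $\pi_0$ on the same slice and slab as $\pi_{i,j}$. Under this law, $T_{\ge i}$ is log-concave. Subtract its mean and multiply by the inverse of the lower Cholesky factor of its covariance. This gives triangular *stage coordinates* $z$, with $z_k\in V_k$ after relabeling. In them, the conditioned $\pi_0$ has a log-concave density $\mu$ that is *isotropic*, meaning centered with identity covariance. Writing $\pi_*$ for $\pi_{i,j}$ in these coordinates, we have
$$W^{-1}\mu\le\pi_*\le W\mu. \tag{5.1}$$
Since $z$ is an affine function of $T$ on the slice, (H2) holds on every segment in $\operatorname{supp}\mu$.

The first lemma connects consecutive stages. For $i=n$, the factor $f_{i+1}$ in its statement is omitted.

**Lemma 5.2 (Intermediate targets).** *For every stage, $\pi_{i,j-1}\le2\pi_{i,j}$. In total variation, $\pi_{i,J}$ is within $e^{-U}$ of $f_i$, and $\pi_{i,0}$ is within $e^{-U}$ of $\mathrm{Unif}[a_i-w_0,a_i+w_0]\otimes f_{i+1}$. The $f_i$-probability of the slab $|\theta_i-a_i|\le w_0$ equals $2w_0\|f_i(a_i,\cdot)\|_1$ up to relative error $e^{-U}$.*

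The next lemma is the main step. The region $\{\ell\le1\}$ may be disconnected or have thin pieces, and the local maps may be very poor on parts of it. The lemma shows that it nevertheless contains no trap of appreciable mass. It does not require the training points to be representative of the target.

**Lemma 5.3 (No traps at low leverage).** *Suppose that $\mathcal X$ is determining and $\sum_{x\in\mathcal X}|z(x)|^2\le A^2$. Then every measurable $S\subset\{\ell\le1\}$ with $s\le\pi_*(S)\le1-s$ satisfies*
$$\int_S\bar P(x,S^c)\,\pi_*(x)\,dx\ge\Gamma^{-14}.$$

It follows that the chain either mixes or finds a new training point. To state this, call the total mass of $(\lambda-\pi_*)_+$ the *excess* of a measure $\lambda$ over $\pi_*$.

**Lemma 5.4 (Uninterrupted chains).** *Suppose that $\sum_{x\in\mathcal X}|z(x)|^2\le A^2$ and that the stage is entered with a subprobability law $\lambda\le2\pi_*$. Then the subprobability law of the state that completes the stage has excess at most $4s$ over $\pi_*$.*

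It remains to limit the number of interruptions. Let $\Omega=\{z\in\operatorname{supp}\mu:|z|\le U^2\}$ and $M'=\dim V_m$. For $k\le M'$ and points $x_1,\dots,x_{k-1}$, use a fixed measurable rule to choose $g_k\in V_m$ that vanishes at these points and has $\max_\Omega|g_k|=1$. These functions appear only in the analysis.

**Definition 5.5 (Sound list).** A list $x_1,x_2,\dots$ is *sound* if all its points lie in $\Omega$ and each of its points $x_k$ with $k\le M'$ satisfies $|g_k(x_k)|\ge e^{-U^4}$.

**Lemma 5.6 (Finite adaptation).** *A sound list produced by Algorithm 1 has at most $U^6$ points. Given a sound list, the set of points whose addition would make it unsound has $\pi_*$-probability at most $2We^{-U}$.*

These lemmas yield our main result.

**Theorem 5.7 (Polynomial complexity of Algorithm 1).** *Assume (H1)–(H3). Training, integration, and each sampling sweep use at most*
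$$(M+p+W+K+\Lambda+1/\varepsilon)^{C}$$
*operations, where $C$ is an absolute constant. With probability at least $1-\varepsilon$, both of the following hold:*

1. *Given the frozen lists, the sampling sweeps return independent points whose common law is within $\varepsilon$ of $\pi$ in total variation.*
2. *$|\hat Z/Z-1|\le\varepsilon$.*

*Proof.* The operation count is immediate from the parameters.

Consider a sweep that begins with all lists sound. By Lemma 5.6, each list has $\sum|z(x)|^2\le U^{10}\le A^2$. On entry to stage $(i,j)$, split the subprobability law of the state into its minimum with $\pi_{i,j-1}$ and a remainder. The first part is at most $2\pi_{i,j}$, so Lemma 5.4 applies to it. The mass of the remainder is the excess so far. Thus each stage increases the excess over the current target by at most $4s$. By Lemma 5.2, each release of a coordinate increases it by at most $2e^{-U}$. The excess between stages is therefore always at most
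$$4sU^6+2ne^{-U}\le5U^{-30}. \tag{5.2}$$

Within a stage, the first part remains at most $2\pi_{i,j}$ at all $N+1$ times. By Lemma 5.6, the sweep creates an unsound list with probability at most
$$U^6\big(5U^{-30}+4(N+1)We^{-U}\big)\le6U^{-24}.$$
Hence all lists stay sound for $U^{22}$ training sweeps, except with probability $6U^{-2}$.

Let $\kappa_k$ be the conditional probability that the next sweep is interrupted, given the lists after $k$ training sweeps. Each interruption adds a point, and sound lists hold at most $U^{12}$ points in total. Therefore
$$\sum_{k<U^{22}}\mathbb E\big[\kappa_k\mathbf 1\{\text{all lists are sound after $k$ sweeps}\}\big]\le U^{12}+1.$$
Apply Markov's inequality to the uniformly chosen $k$. With probability at least $1-8U^{-2}$, the frozen lists are sound and $\kappa_k\le U^{-8}$.

On this event, the law at the end of each stage has mass at least $1-U^{-8}$ and excess bounded by (5.2). It therefore differs from $\pi_{i,j}$ by at most $2U^{-8}$ on every set. Since $\pi_{1,J}$ is within $e^{-U}$ of $f_1=\pi$, the first claim follows.

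For the second claim, put $p_{i,j}=\pi_{i,j}(|\theta_i-a_i|\le w_{j-1})\ge1/2$. By Hoeffding's inequality, $|\hat p_{i,j}-p_{i,j}|\le3U^{-8}$ for all stages, except with probability $2U^6e^{-2U}$. Then $\prod\hat p_{i,j}=(1+O(U^{-2}))\prod p_{i,j}$. Finally, the chain rule for densities and Lemma 5.2 give
$$\frac{\bar\pi(a)}Z=\pi(a)=\prod_i\|f_i(a_i,\cdot)\|_1=\big(1+O(ne^{-U})\big)(2w_0)^{-n}\prod_{i,j}p_{i,j}.$$
Both the relative error and the total failure probability are $O(U^{-2})\le\varepsilon$. ∎

## 6. Examples

We now apply the theorem to two families of targets. The constants are verified in Appendix B.

### 6.1. Polynomially warped bodies and densities

**Corollary 6.1.** *Let $T_i(\theta)=\theta_i+Q_i(\theta_{<i})$ define an unknown polynomial map of degree at most $d$ whose inverse has degree at most $d'$. Suppose that $\pi\circ T^{-1}$ is log-concave. Suppose also that, for some $\beta\ge1$, the density $\pi$ vanishes outside the ball $B(a,e^\beta)$ and is at least $e^{-\beta}\sup\pi$ on $B(a,e^{-\beta})$. Given $a,d,d',\beta$, the conclusions of Theorem 5.7 hold at a cost polynomial in*
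$$\binom{n+d}{d},\qquad d',\qquad \beta,\qquad 1/\varepsilon .$$

Taking $\bar\pi$ to be an indicator function gives uniform sampling and volume estimation, from membership queries, for every body that such a map makes convex.

Draw an edge $j\to i$ when $Q_i$ depends on $\theta_j$. If every directed path has at most $k$ edges, then $d'\le d^k$. For fixed $d$, the cost is thus polynomial in $n$ for all maps of depth $O(\log n)$. The graph need not be known or sparse.

For the banana of Proposition 5.1, we have $n=d=d'=2$ and $\beta=O(\log(2/w))$. The cost is polylogarithmic in $1/w$, which separates nonlinear from linear adaptation.

### 6.2. Funnels with unknown parameterization

Hierarchical models are often reparameterized by shifting and rescaling each latent variable [16]. Write $\theta=(u,y)$, with hyperparameters $u\in\mathbb R^k$. Suppose that (H1) holds for a map of the form
$$T(u,y)=\Big(u,\ \big(e^{-\lambda_j\cdot u}(y_j-Q_j(u))\big)_j\Big).$$
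Here the $Q_j$ are unknown polynomials of degree at most $d$, where $d\ge1$. The $\lambda_j$ are unknown members of a known finite set $\mathcal E$ containing $0$. Suppose that $|\lambda\cdot(u-u')|\le\beta$ for all $\lambda\in\mathcal E$ and all values $u,u'$ that occur in the support of $\pi$. Neal's funnel with a truncated log-scale is the simplest instance.

For the first $k$ components, use the affine functions. For component $k+j$, use the span of $e^{-\lambda\cdot u}y_l$ and $e^{-\lambda\cdot u}Q(u)$, over $\lambda\in\mathcal E$, $l\le j$, and $\deg Q\le d$. Then
$$p=1,\qquad M\le|\mathcal E|\Big(n+\tbinom{k+d}{d}\Big),\qquad K=O\big(|\mathcal E|^6d^3(1+\beta)\big), \tag{6.1}$$
where $|\mathcal E|$ is the cardinality of $\mathcal E$. Under (H3) and for fixed $d$, the cost is polynomial in $n,|\mathcal E|,\beta,W,\Lambda$, and $1/\varepsilon$. This holds although there are $|\mathcal E|^{n-k}$ choices of the $\lambda_j$ and the conditional scales can vary by a factor $e^\beta$.

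## 7. Conclusions

Under (H2) and (H3), the existence of a triangular map in the class that makes the target nearly log-concave is enough for polynomial-time sampling and integration. Linearity of the class places the hidden coordinates among the functions controlled by the training points. Triangularity supplies both the inverse map and the path of intermediate targets.

The theorem concerns Algorithm 1, and makes no claim about the Kullback–Leibler fit used in [17]. It also requires a known variable ordering. Finally, a triangular polynomial map of full depth can have an inverse of degree $d^{n-1}$, in which case our bound is exponential in $n$. We do not know whether the dependence on $K$ can be removed for such maps.

## Appendix A. Proof of convergence

### A.1. Standard inequalities

We use the following published results.

* **Isotropic densities** [15, Lemma 5.5, Theorem 5.14, Lemma 5.17]. An isotropic log-concave density $\mu$ on $\mathbb R^m$ is at most $2^{8m}m^{m/2}$ everywhere and at least $2^{-8m}$ on $B(0,1/9)$. It satisfies $\mu(|z|>t\sqrt m)\le e^{1-t}$. Its coordinate marginals are isotropic and log-concave, with densities at most one.
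* **Isoperimetry** [14]. Let $\mu$ be log-concave, and partition a convex set of diameter at most $D$ into measurable sets $S_1,S_2,S_3$. Then $\mu(S_3)\ge 2D^{-1}\operatorname{dist}(S_1,S_2)\min\{\mu(S_1),\mu(S_2)\}$.
* **Polynomials.** Let $Q$ be a real polynomial of degree at most $k$. Markov's inequality states that $\max_I|Q'|\le2k^2|I|^{-1}\max_I|Q|$ on every interval $I$. Pólya's inequality [18] states that if $|Q|\le b$ on a set of length $l$, then the coefficient of $t^k$ has absolute value at most $b(4/l)^k$.
* **Polarization.** The norm of a symmetric $k$-linear map $F$ is at most $e^k\sup_{|u|=1}|F[u,\dots,u]|$.

### A.2. Basis functions on segments

Let $\varphi$ be the restriction of a vector of functions in $V_m$ to a segment in $\operatorname{supp}\mu$, parameterized by $[0,1]$. Apply (H2) to subsegments and to inner products with unit vectors. This gives, for every interval $I\subset[0,1]$,
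$$\max_I|\varphi^{(k)}|\le k!\,(K/|I|)^k\max_I|\varphi|. \tag{A.1}$$

**Lemma A.1.** *Let $b>0$, $0<\tau\le1$, and $\Phi=\max_{[0,1]}|\varphi|>0$.*

1. *The set $\{t:|\varphi(t)|\le b\}$ has length at most $(2b/\Phi)^{1/(2K)}$.*
2. *The set $E=\{t\in[0,1-\tau]:|\varphi(t)|\le b,\ \max_{[t,t+\tau]}|\varphi|\ge2b\}$ has length $O(K^2\sqrt\tau)$.*

*Proof.* For part 1, a Remez-type inequality, we may assume that $\Phi>2b$. Let $E_j=\{|\varphi|\le2^jb\}$, a finite union of intervals. Let $k$ be the largest integer with $2^kb<\Phi$. For $j<k$, each component $I$ of $E_{j+1}$ has an endpoint where $|\varphi|=2^{j+1}b$. By (A.1), points of $I$ at distance less than $|I|/(2K)$ from that endpoint lie outside $E_j$. Hence $|E_j|\le(1-\frac1{2K})|E_{j+1}|$, and
$$|E_0|\le2^{-k/(2K)}\le(2b/\Phi)^{1/(2K)}.$$

For part 2, we may assume that $\tau\le1/(8K)$ and $|E|>\tau$. Part 1 then gives $\Phi\le2b\tau^{-2K}$. Fix $t_1\in E$. By (A.1), the Taylor series at $t_1$ extends $\varphi$ to the complex disc of radius $1/(2K)$, with norm at most $2\Phi$. On this disc the holomorphic function $g=\sum_l\varphi_l^2-4b^2$ satisfies $|g|\le20b^2\tau^{-4K}$, while $|g(t_1)|\ge3b^2$. By Jensen's formula, $g$ has $O(K\log(2/\tau))$ zeros within $1/(4K)$ of $t_1$.

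Every point of $E$ within $1/(8K)$ of $t_1$ lies within $\tau$ of one of these zeros. Covering $E$ by $O(K)$ such intervals gives $|E|=O(K^2\tau\log(2/\tau))=O(K^2\sqrt\tau)$. ∎

### A.3. Intermediate targets

*Proof of Lemma 5.2.* For $|t-a_i|\le w_0$, (H3) gives
$$\|f_i(t,\cdot)-f_i(a_i,\cdot)\|_1\le e^{2\Lambda-3U}\|f_i(a_i,\cdot)\|_1\le e^{-U}\|f_i(a_i,\cdot)\|_1.$$
The normalization of $f_i(a_i,\cdot)$ is $f_{i+1}$. Integrating over $t$ therefore proves both claims about the thinnest slab. Since $w_J\ge e^{2U}$, the moment bound in (H3) proves the claim about $\pi_{i,J}$.

Now use the coordinates of stage $(i,j)$. The first coordinate $z_1$ is an increasing polynomial in $\theta_i$ of degree at most $p$. Let $c$ be its value at $a_i$. Each half of the thinnest slab has $\mu$-probability at least $w_0e^{-\Lambda}/(2W)\ge e^{-4U}$. The one-dimensional tail bound then gives $|c|\le4U+1$.

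Let $c+u$ and $c+u'$ be the values of $z_1$ at $a_i+w_{j-1}$ and $a_i+w_j$. Markov's inequality for $z_1-c$ on $[a_i,a_i+w_j]$ gives $u'-u\le2p^2U^{-4}u'$, and hence $u'-u\le4U^{-2}u$. If $[c+u,c+u']$ meets $[-U,U]$, then $u\le6U$, so this interval has length at most $24/U$. The same argument applies to the left of $a_i$.

The density of $z_1$ under $\mu$ is at most one. So the part of slab $j$ outside slab $j-1$ has $\mu$-probability at most $48/U+e^{1-U}$. By (5.1), its $\pi_{i,j}$-probability is at most $1/2$. This is equivalent to $\pi_{i,j-1}\le2\pi_{i,j}$. ∎

### A.4. Overlap of nearby transitions

In this subsection and the next, assume the hypotheses of Lemma 5.3 and work in stage coordinates. Expanding the coordinate functions in the orthonormal basis gives $z=X\Psi(z)$. The constant matrix $X$ has Frobenius norm
$$\|X\|_F=\Big(\sum_{x\in\mathcal X}|z(x)|^2\Big)^{1/2}\le A. \tag{A.2}$$
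Let $P_\mu$ be the Metropolis–Hastings kernel with proposal $q$ and target $\mu$.

**Lemma A.2.** *Suppose that on $B(x,1/\Gamma)$ we have $|\nabla\Psi|\le\Gamma$ and $|\nabla^2\Psi|\le\Gamma$, and that $\log\mu$ is $\Gamma$-Lipschitz there. If $|x'-x|\le\Gamma^{-13}$, then $P_\mu(x,\cdot)$ and $P_\mu(x',\cdot)$ are within $1/2$ in total variation.*

*Proof.* Put $\kappa=\Gamma^{-9}$, and let $y,y'\in B(x,\kappa)$. Since $X\nabla\Psi=I$, the singular values of $L(y)$ lie in $[1/\Gamma,\Gamma]$, and so do its diagonal entries. The components of the linear map $z\mapsto L(y)z$ are feasible in (2.1). The coefficient matrix of $H^y$ therefore has Frobenius norm at most $\|L(y)X\|_F\le\Gamma^2$. It follows that
$$\nabla H^y(y)=L(y),\qquad|\nabla^2H^y|\le\Gamma^3\ \text{ on }B(x,1/\Gamma). \tag{A.3}$$

We first show that $y'\in D_y$. Run the solver with $\delta\xi=H^y(y')-H^y(y)$, and suppose that it has returned $y'_{<i}$. The root $y'_i$ has score $|\Psi_i(y')-\Psi_i(y)|\le2\Gamma\kappa$. Since $z_i\in V_i$ and $\|z_i\|\le\Gamma$, every root $t$ with no larger score satisfies $|t-y_i|\le2\Gamma^2\kappa$. On this interval, (A.3) gives
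$$\partial_ih_i(y'_{<i},t)\ge\Gamma^{-1}-3\Gamma^5\kappa>0.$$
Thus $y_i'$ is the only such root, and the solver returns it.

Next, for every vector $u$ we have $|L(y)u|=|\nabla\Psi(y)u|$, which differs from $|L(x)u|$ by at most $\Gamma\kappa|u|$. Together with (A.3), this yields
$$|H^y(y')-H^y(y)|^2=|L(x)(y'-y)|^2+O(\Gamma^4\kappa^3),$$
$$|\nabla H^y(y')u|=\big(1+O(\Gamma^4\kappa)\big)|L(x)u|.$$
Here $\Gamma^4\kappa^3/\delta^2=1/\Gamma$ and $m\Gamma^4\kappa\le1/\Gamma$. Let $g$ be the $N(0,\delta^2G(x)^{-1})$ density. We obtain
$$q(y,y')=\big(1+O(1/\Gamma)\big)\,g(y'-y).$$
The same estimate holds for $q(y',y)$, and $\mu(y')/\mu(y)=1+O(1/\Gamma)$.

On $B(x,\kappa)$, both transition laws therefore dominate $(1-O(1/\Gamma))\min\{g(\cdot-x),g(\cdot-x')\}$. The first Gaussian has mass at most $m\delta^2\Gamma^2/\kappa^2\le1/\Gamma$ outside this ball. The total variation distance between the two Gaussians is at most $|L(x)(x'-x)|/\delta\le1/\Gamma$. Hence the common part has mass $1-O(1/\Gamma)\ge1/2$. ∎

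### A.5. No traps at low leverage

We show that many short random segments leave $S$. We stop each segment when $|\Psi|$ reaches 2, and show that most stopped segments contain only points where Lemma A.2 applies.

*Proof of Lemma 5.3.* By (5.1), both $S$ and its complement have $\mu$-probability at least $U^{-37}$.

**Step 1: a convex core.** Let $\Omega_0=\{|z|\le U^2,\ \mu(z)\ge e^{-U^2}\}$. By Section A.1, this convex set contains $B(0,1/9)$ and has mass at least $1-2e^{-U}$. On it, $|\log\mu|\le U^2$. Put $\eta=U^{-40}$ and $C=(1-\eta)\Omega_0$. Log-concavity gives $\mu((1-\eta)z)\ge e^{-2\eta U^2}\mu(z)$ on $\Omega_0$, so
$$\mu(C)\ge(1-\eta)^me^{-2\eta U^2}(1-2e^{-U})\ge1-\tfrac12U^{-37}.$$

Write $C_k=C+B(0,k/A)$. Since $C+B(0,\eta/9)\subset\Omega_0$, the concave function $\log\mu$ is $(36U^2/\eta)$-Lipschitz on $C+B(0,\eta/18)$. In particular, it is $A$-Lipschitz on $C_5$.

Let $v$ be uniform on $B(0,1/A)$. Let $\omega$ be the subprobability law of $(x,v)$, where $x$ is independent of $v$ and has density $\mu\mathbf 1_{C_1}$. Write $x_t=x+tv$. A shift of length at most $1/A$ within $C_5$ changes $\mu$ by at most a factor $e$. Thus, for $t\in[0,1]$ and $F\ge0$,
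$$\int F(x_t,v)\,d\omega\le e\int_{C_2}\mathbb E_vF(y,v)\,\mu(y)\,dy. \tag{A.4}$$

**Step 2: many segments leave $S$.** Let $S_1\subset C\cap S$ and $S_2\subset C\setminus S$ consist of the points $x$ at which $\mathbb P_v(\mathbf 1_S(x+v)\ne\mathbf 1_S(x))<1/4$. Let $S_3$ be the rest of $C$. The laws of $x+v$ and $x'+v$ are within $mA|x-x'|/2$ in total variation, so $\operatorname{dist}(S_1,S_2)\ge A^{-2}$. Since $C$ has diameter at most $A$, isoperimetry gives
$$\mu(S_3)\ge2A^{-3}\big(\tfrac12U^{-37}-\mu(S_3)\big).$$
Hence $\mu(S_3)\ge A^{-4}/2$. The pairs $(x,v)$ with $x\in C$ that enter or leave $S$ thus have weight at least $A^{-4}/8$. Reversing an entering pair by $(x,v)\mapsto(x+v,-v)$ loses at most a factor $e$. Therefore
$$\omega(x\in S,\ x_1\notin S)\ge A^{-5}. \tag{A.5}$$

**Step 3: sudden increases of $|\Psi|$ are rare.** For each $v$, $b>0$, and $0<\tau\le1$,
$$\mu\Big\{y\in C_2:\ |\Psi(y)|\le b,\ \max_{0\le t\le\tau}|\Psi(y+tv)|\ge2b\Big\}=O(A^2\sqrt\tau). \tag{A.6}$$
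To see this, call the set $E$, substitute $y=x+tv$, and average over $t\in[0,1]$. This gives
$$\mu(E)\le e\int_{C_3}\big|\{t\in[0,1]:x+tv\in E\}\big|\,\mu(x)\,dx.$$
Now apply Lemma A.1(2) to the segment $[x,x+2v]\subset C_5$.

**Step 4: boundedness in a few directions gives regularity in all directions.** Define
$$R(y)=\sup\Big\{r\ge0:\ \sum_{k\ge0}\frac{r^k}{k!}|\nabla^k\Psi(y)|\le8\Big\},\qquad\sup\emptyset=0.$$
This is finite because $\nabla\Psi\ne0$. It is also 1-Lipschitz. Indeed, if $d=|y'-y|<r<R(y)$, analyticity gives $|\nabla^j\Psi(y')|\le\sum_kd^k|\nabla^{j+k}\Psi(y)|/k!$. The binomial theorem then gives $R(y')\ge r-d$.

For $y\in C_2$ and $0<\tau\le1$, let
$$\alpha(y,\tau)=\mathbb P_v\Big(\max_{0\le t\le\tau}|\Psi(y+tv)|\le4\Big).$$
We claim that
$$R(y)\ge A^{-4}\,\tau\,\alpha(y,\tau). \tag{A.7}$$

Assume that $\alpha=\alpha(y,\tau)>0$. For every $v$ in the event defining $\alpha$, (A.1) gives
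$$|\nabla^k\Psi(y)[v,\dots,v]|\le4k!(K/\tau)^k.$$
Fix a unit vector $u$. The volume of $B(0,1/A)$ is at least $2/(mA)$ times the volume of its projection along $u$. By Fubini's theorem, some line parallel to $u$ meets the event in a set of length at least $\alpha/A^2$. On that line, $\nabla^k\Psi(y)[v,\dots,v]$ is a polynomial whose coefficient of degree $k$ is $\nabla^k\Psi(y)[u,\dots,u]$. Apply Pólya's inequality to its inner products with unit vectors, and then polarize:
$$|\nabla^k\Psi(y)|\le4k!\Big(\frac{4eKA^2}{\tau\alpha}\Big)^k.$$
At $r=A^{-4}\tau\alpha$, the series defining $R(y)$ is thus at most $4\sum_k2^{-k}=8$. This proves (A.7).

**Step 5: most stopped segments are regular throughout.** Put $\tau_0=A^{-16}$ and $\rho=A^{-60}$. For $x\in S$, let $t_*$ be the first $t\in[0,1]$ with $|\Psi(x_t)|=2$, or $t_*=1$ if there is none. Since $|\Psi|\le1$ on $S$, (A.6) gives
$$\omega(x\in S,\ t_*<\tau_0)=O(A^{-6}). \tag{A.8}$$

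Let $Y=\{y\in C_2:|\Psi(y)|\le2,\ R(y)<2\rho\}$. By (A.7), every $y\in Y$ satisfies
$$\alpha(y,4A^{-56})\le\tfrac12,\qquad \alpha(y,\tau_0/2)\le4\rho A^{20}.$$
The first inequality and (A.6), used with $b=2$ and averaged over $v$, give $\mu(Y)=O(A^{-26})$.

Let $\mathcal B$ be the event that $x\in S$, $t_*\ge\tau_0$, and $R(x_t)<\rho$ for some $t\in[0,t_*]$. On $\mathcal B$, the Lipschitz property of $R$ gives $x_t\in Y$ for a set of times $t\in[0,t_*]$ of length at least $\rho$. At each such time, one of the two segments from $x_t$ to $x_t\pm\tau_0v/2$ lies in $\{|\Psi|\le2\}$. Integrating over $t$, and using (A.4) and the symmetry of $v$, we obtain
$$\rho\,\omega(\mathcal B)\le2e\int_Y\alpha(y,\tau_0/2)\,\mu(y)\,dy=O(\rho A^{-6}).$$

Combine this with (A.5) and (A.8). There is a set of pairs, of $\omega$-measure at least $A^{-5}/2$, on which
$$x\in S,\qquad x_1\notin S,\qquad t_*\ge\tau_0,\qquad R(x_t)\ge\rho\ \text{ for all }t\in[0,t_*]. \tag{A.9}$$

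**Step 6: from segments to transitions.** Fix a pair satisfying (A.9), and consider the grid $t_k=k\Gamma^{-13}$ for $0\le k\le\Gamma^{13}$. Some grid time $t_k\le t_*$ has $x_{t_k}\notin S$. If $t_*=1$, take $t_k=1$. Otherwise, (A.1) on $[0,t_*]$ shows that $|\Psi(x_t)|>1$ on an interval of length $t_*/(2K)$ ending at $t_*$, and this interval contains a grid time.

Hence there are consecutive grid points $y\in S$ and $y'\notin S$ with $R(y)\ge\rho$. On $B(y,1/\Gamma)\subset C_3$ we have $R\ge\rho/2$. So $|\nabla\Psi|\le16/\rho\le\Gamma$ and $|\nabla^2\Psi|\le64/\rho^2\le\Gamma$ on this ball, and Lemma A.2 applies.

Let $\chi(y)$ be the probability that one step of $P_\mu$ from $y$ changes the value of $\mathbf 1_S$. Lemma A.2 gives $\chi(y)+\chi(y')\ge1/2$. By (A.4) and reversibility,
$$\frac{A^{-5}}4\le\sum_k\int\chi(x_{t_k})\,d\omega\le2e(\Gamma^{13}+1)\int_SP_\mu(x,S^c)\,\mu(x)\,dx.$$
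The last integral equals
$$\int_S\int_{S^c}\min\{\mu(x)q(x,y),\ \mu(y)q(y,x)\}\,dy\,dx.$$
Replacing $\mu$ by $\pi_*$ loses at most a factor $W$, and laziness loses a factor 2. The result is at least $\Gamma^{-14}$. ∎

### A.6. Uninterrupted chains

*Proof of Lemma 5.4.* If the list is not determining, the completing law is zero. Otherwise let $F=\{\ell\le1\}$ and $Q=\mathbf 1_F\bar P\mathbf 1_F$. This operator is self-adjoint on $L^2(\pi_*)$, with spectrum in $[0,1]$. Relative to $\pi_*$, the completing law has density $g=Q^Ng_0$, where $g_0=\mathbf 1_F\,d\lambda/d\pi_*$. We have $0\le g\le2$ and $\int g_0^2\,d\pi_*\le2$, so the spectral theorem gives
$$\langle g,(I-\bar P)g\rangle=\langle g_0,Q^{2N}(I-Q)g_0\rangle\le\frac2{2N+1}.$$

Let $(Y_0,Y_1)$ be a stationary step of $\bar P$. The left side above equals $\frac12\mathbb E(g(Y_0)-g(Y_1))^2$. Therefore
$$\int_0^\infty\mathbb P\big(g(Y_0)>u\ge g(Y_1)\big)\,du=\tfrac12\mathbb E|g(Y_0)-g(Y_1)|\le N^{-1/2}.$$

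Suppose that $\pi_*(g>1+3s)\ge s$. For $u\in[1+2s,1+3s]$, the set $\{g>u\}\subset F$ then has mass between $s$ and $1/(1+2s)\le1-s$. By Lemma 5.3, the integral above is at least $s\Gamma^{-14}>N^{-1/2}$, a contradiction. Hence $\pi_*(g>1+3s)<s$, and $\int(g-1)_+\,d\pi_*\le3s+s$. ∎

### A.7. Finite adaptation

*Proof of Lemma 5.6.* Consider a sound list with at least $M'$ points. The matrix $(g_k(x_l))_{k,l\le M'}$ is triangular, with diagonal entries at least $e^{-U^4}$ in absolute value. So the $g_k$ form a basis of $V_m$, and their Gram matrix over the first $M'$ points has determinant at least $e^{-2U^5}$.

Each later point multiplies the determinant by $1+\ell>2$, where $\ell$ is its leverage when it is added. On the other hand, $|g_k|\le1$ on $\Omega$. Hadamard's inequality therefore bounds the determinant after $t$ points by $t^{M'}$. Thus $2^{t-U}e^{-2U^5}\le t^U$, which is false for $t=U^6$.

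For the second claim, the tail bound gives $\mu(\Omega^c)\le e^{-U}$. Now let $g\in V_m$ have $\max_\Omega|g|=1$, attained at $z_*$. By Lemma A.1(1), the set $\{|g|<e^{-U^4}\}$ occupies at most a fraction $2e^{-U^3/2}$ of each segment in $\Omega$ that starts at $z_*$. In polar coordinates about $z_*$, it occupies at most a fraction $2me^{-U^3/2}$ of the volume of $\Omega$. Its intersection with $\Omega$ thus has $\mu$-probability at most
$$2me^{-U^3/2}\,(2U^2)^m\,2^{8m}m^{m/2}\le e^{-U}.$$
Adding the two bounds and applying (5.1) completes the proof. ∎

## Appendix B. Details of the examples

### B.1. Polynomial maps

*Proof of Corollary 6.1.* Let $V_i$ be spanned by $\theta_i$ and the polynomials of degree at most $d$ in $\theta_{<i}$. Then $p=W=1$, $M\le\binom{n+d}d$, and $K=2(dd')^2$. It remains to verify (H3) with $\Lambda$ polynomial in $n,d,d',\beta$.

Every ellipsoid is the image of the unit ball under a triangular affine map with positive diagonal. By John's theorem, we may therefore compose $T$ with such a map so that
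$$B(0,1)\subset\operatorname{supp}\nu\subset B(0,n).$$
The Jacobian determinant of $T$ remains constant. Now $|T|\le n$ on $B(a,e^{-\beta})$, and $|T^{-1}-a|\le e^\beta$ on $B(0,1)$. By Chebyshev's growth bound, dilating a ball by a factor $t\ge1$ increases the supremum of a polynomial of degree $d$ by at most $(2t)^d$. Together with Markov's inequality, this shows that $T$ is $E$-Lipschitz on $B(a,2e^\beta)$ and that $T^{-1}$ is $E$-Lipschitz on $B(0,n+1)$. Here $E\ge1$, and $\log E$ is polynomial in $n,d,d',\beta$.

Translate the hidden coordinates so that $T(a)=0$, and put $\bar\nu=\nu/\sup\nu$. Then $\bar\nu\ge e^{-\beta}$ on $B(0,\rho)$, where $\rho=e^{-\beta}/E$. For $0<\eta<1$ and $|u|\le\eta\rho$, log-concavity and $\bar\nu\le1$ give
$$e^{-\eta\beta}\,\bar\nu\Big(\frac r{1-\eta}\Big)\le\bar\nu(r+u)\le e^{\eta\beta}\,\bar\nu\big((1-\eta)r\big). \tag{B.1}$$

Let $\eta=E|t-a_i|/\rho$, and assume that $0<\eta\le1/(2n+2\beta)$. Put $r=T(a_{\le i},y)$ and $r+u=T(a_{<i},t,y)$. Either $\bar\nu$ vanishes at both points, or both arguments of $T$ lie in $B(a,2e^\beta)$ and $|u|\le\eta\rho$. In either case, $|\bar\nu(r+u)-\bar\nu(r)|$ is at most the difference between the outer terms of (B.1).

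As $y$ varies, $r$ covers the subspace $\{r_{\le i}=0\}$ with constant Jacobian. Integrating over $y$ gives
$$\frac{\|f_i(t,\cdot)-f_i(a_i,\cdot)\|_1}{\|f_i(a_i,\cdot)\|_1}\le e^{\eta\beta}(1-\eta)^{-n}-e^{-\eta\beta}(1-\eta)^n=O\big(\eta(n+\beta)\big).$$
The denominator is a ratio of two integrals of $\pi/\sup\pi$ over coordinate slices through $a$. Each lies between $e^{-\beta}(e^{-\beta}/\sqrt n)^n$ and $(2e^\beta)^n$. Finally, $|\theta_i-a_i|\le e^\beta$ on the support. These estimates give all three parts of (H3). ∎

### B.2. Funnels

We verify the value of $K$ in (6.1). In the hidden coordinates $(u,r)$, we have $y_l=e^{\lambda_l\cdot u}r_l+Q_l(u)$. So each function $\varphi$ in (H2) is a sum of at most $|\mathcal E|^2$ exponentials, with rates at most $2\beta$ in absolute value, multiplied by polynomials of degree at most $d$. It therefore solves
$$\prod_{l=1}^D(\partial_t-\sigma_l)\varphi=0,\qquad D=|\mathcal E|^2(d+1),\qquad|\sigma_l|\le2\beta.$$

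Rescale any subinterval of length $1/(1+4\beta D)$ to $[0,1]$. The rates become at most $1/(2D)$ in absolute value. The equation then expresses each derivative of order at least $D$ through the preceding $D$ derivatives, with coefficients whose absolute values sum to less than one. All derivatives at $0$ are thus bounded by $b=\max_{k<D}|\varphi^{(k)}(0)|$.

Let $Q$ be the Taylor polynomial of degree $6D$ at $0$. Markov's inequality gives $b\le(72D^2)^{D-1}\max|Q|$. Consequently
$$\max|\varphi-Q|,\ \max|\varphi'-Q'|\le\frac{2b}{(6D)!}\le\frac12\max|Q|.$$
Hence $\max|Q|\le2\max|\varphi|$ and $\max|\varphi'|\le146D^2\max|\varphi|$.

Undoing the rescaling gives $\max|\varphi'|\le K\max|\varphi|$ on the original interval, with $K=146D^2(1+4\beta D)$. The derivatives of $\varphi$ solve the same equation, so iteration proves (H2). ∎
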